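# A Symplectic Brunn–Minkowski Inequality for Arbitrary Sets and the Error Growth of Lifted Rollouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifted symplectic models represent dissipative dynamics by a symplectic map on a larger phase space. We ask whether the extra coordinates can absorb the errors made during a rollout. The answer rests on a geometric inequality. We construct a normalized symplectic capacity $c$ of Ekeland–Hofer type and prove that
$$\sqrt{c(A+B)}\ge\sqrt{c(A)}+\sqrt{c(B)}$$
for all nonempty $A,B\subset\mathbb R^{2N}$. This extends the theorem of Artstein-Avidan and Ostrover from convex bodies to arbitrary sets. We apply it to $T$ symplectic steps without re-embedding, each followed by an arbitrary error of norm at most $\delta$. Every orthogonal readout of more than $N$ coordinates has worst-case error at least $\delta T$, whatever the maps, and this bound is sharp. For well-conditioned nonlinear readouts, the lower bound is a constant times $\min(\delta T,1)$. A cotangent lift, which reads out exactly $N$ coordinates, keeps the error bounded for contracting invertible dynamics. For this class of problems, doubling the state is therefore necessary and sufficient.

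## I. Introduction

A learned dynamics model is usually applied to its own predictions, so every step inherits the errors of the earlier ones. A contracting system forgets these errors. A conservative system cannot forget them in all coordinates at once, because it preserves volume.

Lifting appears to offer a way around this. The CaLiSym framework of Papatheodorou, Vaidhyanathan, Ares, Havoutis and Milburn [1] embeds a robot's state in a larger canonical space, advances it symplectically, and reads out the physical coordinates. Its authors attribute the stability of its rollouts to the symplectic prior. The framework also makes two further choices. Every physical coordinate receives a new conjugate partner, and those partners are reset after each step. One might hope that a sufficiently expressive symplectic map needs neither choice, and can instead push its errors into a few hidden coordinates.

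We show that no such map exists. The set of states reachable under bounded errors is built by alternating symplectic maps with Minkowski sums. A symplectic capacity is unchanged by the first operation, so the question is how it behaves under the second. For convex bodies, the answer is the symplectic Brunn–Minkowski inequality of Artstein-Avidan and Ostrover [2], who left open its extension to more general sets. A single nonlinear step can destroy convexity, so rollouts require that extension.

### A. Contributions

- **Brunn–Minkowski without convexity.** We prove the inequality for arbitrary nonempty sets in every dimension (Theorem 1). The capacity is a variant of the first Ekeland–Hofer capacity. It agrees with the capacity of [2] on convex bodies.
- **Sharp error accumulation.** The square root of the capacity of the reachable set grows at least additively under symplectic steps and additive errors (Theorem 2).
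- **Necessity of doubling.** Without re-embedding, and with errors in all lifted coordinates, a well-conditioned readout of $d$ variables can stay accurate for all time only if the lift has dimension at least $2d$ (Theorem 3).
- **The role of re-embedding.** If an orthogonal readout stays accurate without resets, the auxiliary coordinates spread exponentially (Proposition 2).

## II. Related Work

### A. Symplectic Models of Open Systems

Doubling the variables of a dissipative system goes back to Bateman [3] and underlies Galley's variational principle [4]. CaLiSym combines a doubled lift with exactly symplectic networks [5], [6]. Backward error analysis gives linear *upper* bounds on the error of symplectic integrators for integrable systems, under non-resonance assumptions [7]. Our *lower* bounds concern arbitrary symplectic maps under additive perturbations.

### B. Brunn–Minkowski Inequalities for Capacities

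The closest result is [2], whose proof uses Clarke's dual action principle [8] and needs both bodies to be convex. Later extensions and applications keep this hypothesis [9], [10]. The choice of capacity matters, since the inequality fails for the higher Gutt–Hutchings capacities even on convex bodies [11]. Akman [12] recently removed convexity for the $p$-capacity of potential theory, which is a different invariant. We know of no earlier symplectic result of this kind beyond the plane.

### C. Variational and Displacement Methods

We use the action functional and frequency splitting of Ekeland and Hofer [13], with Galerkin truncation as in Rabinowitz [14]. The invariance and comparison arguments in Appendix B adapt those of [13], [15], [16]. Appendix C combines displacement by generic translations, as in Guggisberg and Ziltener [17], with Donaldson's scheme of successive local perturbations [18].

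The new step is in Section IV-D. We enlarge the Ekeland–Hofer class of competitors so that it is closed under fiber products. We then add loops whose positive-frequency parts point in the same direction.

## III. Symplectic Size and Hamiltonian Mechanics

### A. Classical Invariants

Identify $\mathbb R^{2N}$ with $\mathbb C^N$. Let $J$ be multiplication by $i$, and put $\omega(u,v)=\langle Ju,v\rangle$. Hamilton's equation is $\dot z=J\nabla H$. We write $\mathbb B_r$ for the closed ball of radius $r$ about the origin, $\mathbb B_r(p)$ for its translate, and
$$\mathcal C_r=\{z:|z_1|\le r\}$$
for the symplectic cylinder. Diffeomorphisms are smooth and defined on the whole space.

For loops on $\mathbb R/\mathbb Z$, set
$$a(z,w)=\tfrac12\int_0^1\langle z,-J\dot w\rangle\,dt,\qquad a(z)=a(z,z).$$
This bilinear form is symmetric, and $a(z)$ is the symplectic area enclosed by $z$. For a bounded nonempty set $A$ with support function $h_A$, put
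$$\ell_A(w)=\int_0^1h_A(-J\dot w)\,dt.$$
The Ekeland–Hofer–Zehnder capacity of a convex body $K$ satisfies
$$c_{\rm EHZ}(K)=\inf\left\{\frac{\ell_K(w)^2}{4a(w)}:w\in H^1,\ a(w)>0\right\}.\tag{1}$$
This is [2, Prop. 2.1] for smooth $K$, and it extends to all convex bodies by approximation. Its value on $\mathbb B_r$ is $\pi r^2$.

We use two other invariants [16].

- The *Hofer–Zehnder capacity* $c_{\rm HZ}(U)$ of an open set is the supremum of $\max f$ over nonnegative $f\in C_c^\infty(U)$ that attain their maximum on a nonempty open set and have no nonconstant periodic orbit of period at most one.
- The *displacement energy* $e(A)$ of a compact set is the infimum of $\int_0^1(\max G_t-\min G_t)\,dt$ over compactly supported Hamiltonians whose time-one map sends $A$ to a set disjoint from $A$. We call this integral the energy of $G$.

### B. Why Volume Does Not Suffice

For $0<\alpha<1$, the map $(x,y)\mapsto(\alpha x,\alpha^{-d}y)$ on $\mathbb R^d\times\mathbb R$ preserves volume and damps every error in $x$. Thus one hidden coordinate suffices for volume-preserving models.

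Gromov's theorem [19] says that a symplectic image of $\mathbb B_\delta$ cannot lie in a cylinder of smaller radius. It shows that the error of one step persists, but it does not show that successive errors add. Guth's embeddings [20] also warn that obstructions for linear symplectic maps can disappear for nonlinear ones.

## IV. Methods

### A. Problem Setting

Fix $z_0\in\mathbb R^{2N}$ and consider
$$z_n=\Phi_n(z_{n-1})+w_n,\qquad w_n\in W_n,\tag{2}$$
where each $W_n$ is nonempty. The dependence of $\Phi_n$ on $n$ accommodates any prescribed sequence of controls and contact forces. The reachable sets satisfy
$$R_0=\{z_0\},\qquad R_n=\Phi_n(R_{n-1})+W_n.$$
For a readout $\Pi:\mathbb R^{2N}\to\mathbb R^d$ and a target trajectory $(x_n)$, the worst-case error is
$$\mathcal E_T=\sup_{z\in R_T}|\Pi(z)-x_T|.$$

### B. The Geometric Inequality

**Theorem 1.** *There is a function $c$ from subsets of $\mathbb R^{2N}$ to $[0,\infty]$ with the following properties.*

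*(a) It is monotone under inclusion, and $c(\Phi(A))=\gamma^2c(A)$ for every diffeomorphism with $\Phi^*\omega=\gamma^2\omega$, $\gamma>0$.*

*(b) We have $c(\mathbb B_r)=c(\mathcal C_r)=\pi r^2$, and $c=c_{\rm EHZ}$ on convex bodies.*

*(c) We have $c\ge c_{\rm HZ}$ on open sets and $c\le e$ on compact sets.*

*(d) For all nonempty sets $A$ and $B$,*
$$\sqrt{c(A+B)}\ \ge\ \sqrt{c(A)}+\sqrt{c(B)}.\tag{3}$$

Parts (a), (b) and (d) give a strengthening of non-squeezing that does not mention $c$.

**Corollary 1.** *If $\Phi,\Psi,\Theta$ are symplectomorphisms and*
$$\Theta\big(\Phi(\mathbb B_r)+\Psi(\mathbb B_s)\big)\subset\mathcal C_R,$$
*then $R\ge r+s$.*

We now define $c$ and prove (d). Part (b) is proved in Appendix A, and parts (a) and (c) in Appendix B.

### C. Construction of the Capacity

Split a loop $z(t)=\sum_j\hat z_je^{2\pi ijt}$ as $z^-+z^0+z^+$ according to the sign of $j$. Put
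$$\|z^\pm\|^2=\pi\sum_{\pm j>0}|j|\,|\hat z_j|^2,\qquad\text{so that}\qquad a(z)=\|z^+\|^2-\|z^-\|^2.$$
The $L^2$ norm is written $\|\cdot\|_2$.

Let $E_m$ be the space of loops with frequencies $|j|\le m$, and let $P_m$ be the Fourier projection onto it. Let $S_m$ be the unit sphere of its positive-frequency part. The *direction* of a loop $z\in E_m$ with $z^+\ne0$ is
$$\nu(z)=z^+/\|z^+\|\in S_m.$$

Call an open set $\Omega\subset\{z\in E_m:z^+\ne0\}$ *essential* if there are a closed manifold $X$ with $\dim X=\dim S_m$ and a smooth map $x:X\to\Omega$ such that $\nu\circ x$ has degree one modulo two. The manifold need not be connected or orientable. An essential set contains loops of every direction.

For a continuous Hamiltonian $H(t,z)\ge0$, periodic in $t$, and for $\lambda>0$, define
$$\mathcal A_H(z)=a(z)-\int_0^1H(t,z(t))\,dt,\qquad \Omega_m(H,\lambda)=\{z\in E_m:\mathcal A_H(z)>\lambda\}.$$
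On this open set $a>0$, so $z^+\ne0$. Put
$$\sigma_m(H)=\sup\big(\{0\}\cup\{\lambda>0:\Omega_m(H,\lambda)\text{ is essential}\}\big),\qquad \sigma(H)=\liminf_{m\to\infty}\sigma_m(H).$$
The function $\sigma$ is nonincreasing in $H$. For continuous $b=b(t)\ge0$, the definition gives
$$\sigma(H+b)=\max\Big(\sigma(H)-\int_0^1b\,dt,\ 0\Big).\tag{4}$$
Hence $\sigma$ is 1-Lipschitz for the uniform distance wherever it is finite.

For a bounded nonempty set $A$, let $d_A$ be the distance to $A$, and define
$$c(A)=\inf_{k>0}\sigma(k\,d_A^2).\tag{5}$$
Set $c(\emptyset)=0$. For an unbounded set, take the supremum over its bounded subsets. Monotonicity, translation invariance and the identity $c(\gamma A)=\gamma^2c(A)$ follow directly from the definition.

### D. Adding Loops of the Same Direction

The form $a$ has many positive directions. Fixing $\nu$ leaves only one. For $u\in S_m$, the loops of positive area and direction $u$ form the convex cone
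$$\Gamma_u=\{z\in E_m:z^+=\tau u,\ \tau>\|z^-\|\}.$$
On it, the reversed inequalities of Lorentzian geometry hold.

**Lemma 1.** *For $x,y\in\Gamma_u$,*
$$a(x,y)\ge\sqrt{a(x)a(y)},\qquad \sqrt{a(x+y)}\ge\sqrt{a(x)}+\sqrt{a(y)}.$$

*Proof.* Write $x^+=\tau u$, $y^+=\tau'u$, $\xi=\|x^-\|$ and $\xi'=\|y^-\|$. Then $a(x,y)\ge\tau\tau'-\xi\xi'>0$, and
$$(\tau\tau'-\xi\xi')^2-(\tau^2-\xi^2)(\tau'^2-\xi'^2)=(\tau\xi'-\tau'\xi)^2\ge0.$$
This proves the first inequality. Expanding $a(x+y)$ gives the second. ∎

**Lemma 2.** *Let $\Omega$ and $\Omega'$ be essential. Suppose that an open set $\Omega''\subset\{z\in E_m:z^+\neq0\}$ contains $x+y$ whenever $x\in\Omega$, $y\in\Omega'$ and $\nu(x)=\nu(y)$. Then $\Omega''$ is essential.*

*Proof.* Choose $x:X\to\Omega$ and $y:Y\to\Omega'$ as in the definition. Let a rotation $O$ of $S_m$ act on loops through their positive-frequency parts. Rotations act transitively on $S_m$, so
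$$(O,p,q)\longmapsto\big(O\nu(x(p)),\ \nu(y(q))\big)$$
is transverse to the diagonal of $S_m\times S_m$. By parametric transversality, it remains so with $O$ fixed, for almost every $O$. Since $X$ is compact and $\Omega$ is open, we can choose such an $O$ near the identity with $Ox(X)\subset\Omega$. Replace $x$ by $Ox$.

The fiber product
$$V=\{(p,q)\in X\times Y:\nu(x(p))=\nu(y(q))\}$$
is now a closed manifold of dimension $\dim S_m$. The map $z(p,q)=x(p)+y(q)$ sends $V$ into $\Omega''$, and $\nu(z(p,q))=\nu(x(p))$.

Let $u$ be a common regular value of $\nu\circ x$ and $\nu\circ y$. At a point of $V$ over $u$, both differentials are isomorphisms onto $T_uS_m$. The tangent space of $V$ consists of pairs of vectors with the same image, so the differential of $\nu\circ z$ is also an isomorphism. Finally,
$$(\nu\circ z)^{-1}(u)=(\nu\circ x)^{-1}(u)\times(\nu\circ y)^{-1}(u).$$
Both factors have odd cardinality, so their product does too. ∎

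*Proof of Theorem 1(d).* It suffices to treat bounded sets. If either capacity is zero, (3) follows from monotonicity and translation invariance.

Otherwise take $0<\lambda<c(A)$ and $0<\mu<c(B)$, and fix $k>0$. For all large $m$, the sets
$$\Omega=\Omega_m(kd_A^2,\lambda),\qquad\Omega'=\Omega_m(kd_B^2,\mu)$$
are essential. Let $x\in\Omega$ and $y\in\Omega'$ have the same direction. Write $D_A(x)=\|d_A\circ x\|_2$. Since $d_{A+B}(p+q)\le d_A(p)+d_B(q)$ pointwise, we have
$$D_{A+B}(x+y)\le D_A(x)+D_B(y).$$
Lemma 1 and the triangle inequality in $\mathbb R^2$ give
$$\begin{aligned}
\sqrt{a(x+y)}&\ge\sqrt{a(x)}+\sqrt{a(y)}\\
&>\sqrt{\lambda+kD_A(x)^2}+\sqrt{\mu+kD_B(y)^2}\\
&\ge\sqrt{(\sqrt\lambda+\sqrt\mu)^2+kD_{A+B}(x+y)^2}.
\end{aligned}$$
By Lemma 2, the set $\Omega_m\big(kd_{A+B}^2,(\sqrt\lambda+\sqrt\mu)^2\big)$ is essential for all large $m$. As $k$ was arbitrary,
$$c(A+B)\ge(\sqrt\lambda+\sqrt\mu)^2.$$
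Let $\lambda\uparrow c(A)$ and $\mu\uparrow c(B)$. ∎

## V. Results

We apply Theorem 1 to three questions.

1. How quickly must errors accumulate in a symplectic rollout?
2. How large must a lift be to keep them out of the readout?
3. What happens to the auxiliary coordinates if they are never reset?

### A. Error Accumulation

Define the *symplectic radius* $\rho(A)=\sqrt{c(A)/\pi}$.

**Theorem 2.** *Suppose that the diffeomorphisms in (2) satisfy $\Phi_n^*\omega=\gamma_n^2\omega$ with $\gamma_n>0$. Then*
$$\rho(R_n)\ge\gamma_n\,\rho(R_{n-1})+\rho(W_n).$$
*In particular, symplectic steps with $W_n=\mathbb B_\delta$ satisfy $\rho(R_T)\ge\delta T$.*

*Proof.* Apply Theorem 1(a) and (d) to $R_n=\Phi_n(R_{n-1})+W_n$, and use $\rho(\mathbb B_\delta)=\delta$. ∎

Equality holds for $\Phi_n=\gamma_n\,\mathrm{id}$ when the $W_n$ are balls.

The theorem also covers partial re-embedding. In base–fiber coordinates $(b,\zeta)$, suppose that each symplectic step is followed by $\zeta\mapsto\gamma^2\zeta$, where $0<\gamma<1$, and then by an error in $\mathbb B_\delta$. Then
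$$\rho(R_T)\ge\delta\,\frac{1-\gamma^T}{1-\gamma}.$$

### B. The Doubling Threshold

From now on, every $\Phi_n$ is symplectic and $W_n=\mathbb B_\delta$ with $\delta>0$. Call a linear readout *orthogonal* if $\Pi\Pi^\top=I$.

**Theorem 3.** *Statements (i) and (ii) hold for all maps $\Phi_n$, initial states and target trajectories.*

*(i) If $\Pi$ is linear, then*
$$\mathcal E_T\ge\|\Pi J\Pi^\top\|^{1/2}\,\delta T,$$
*where the norm is the operator norm. If $\Pi$ is orthogonal and $d>N$, then $\mathcal E_T\ge\delta T$, and this is sharp.*

*(ii) Let $d>N$ and $L\ge1$. Suppose that $\Pi$ is $C^2$, with $D\Pi\,D\Pi^\top\succeq L^{-2}I$ and $\|D^2\Pi\|\le L$ everywhere. Then*
$$\mathcal E_T\ge\frac{\theta}{6L^3}\min(\delta T,1),$$
*where $\theta>0$ depends only on $N$.*

*(iii) Let $x_n=f_n(x_{n-1})$, where the $f_n$ are diffeomorphisms of $\mathbb R^d$ with Lipschitz constant at most $\alpha<1$. There is a lift with $N=d$ and an orthogonal readout for which $\mathcal E_T\le\delta/(1-\alpha)$ for all $T$.*

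*Proof.* (i) Let $\beta=\|\Pi J\Pi^\top\|$, which we may assume positive. The matrix is skew-symmetric, so there are orthonormal $u,v\in\mathbb R^d$ with $u^\top\Pi J\Pi^\top v=\beta$. Up to order, the functions
$$\beta^{-1/2}\langle u,\Pi z-x_T\rangle,\qquad\beta^{-1/2}\langle v,\Pi z-x_T\rangle$$
are a canonical pair. Complete them to affine symplectic coordinates. In these coordinates, $R_T$ lies in a cylinder of radius $\mathcal E_T/\sqrt\beta$. Theorem 2 gives $\delta T\le\mathcal E_T/\sqrt\beta$.

If $\Pi$ is orthogonal with row space $Y$ and $d>N$, then $Y\cap JY\ne\{0\}$, so $\beta=1$. Taking $\Phi_n=\mathrm{id}$ and $x_T=\Pi z_0$ gives equality.

(ii) See Appendix C.

(iii) Take $z_0=(x_0,0)$, $\Pi(x,\zeta)=x$, and the cotangent lifts
$$\Phi_n(x,\zeta)=\big(f_n(x),\,Df_n(x)^{-\top}\zeta\big).$$
Then $\mathcal E_n\le\alpha\mathcal E_{n-1}+\delta$ and $\mathcal E_0=0$. ∎

By (i), bounded error with a linear readout requires $\Pi J\Pi^\top=0$. All physical coordinates must therefore Poisson-commute in the lift, including each position and its own physical momentum. The layout of [1] has this property. Some nondegeneracy assumption in (ii) is necessary, because a constant readout tracks a constant target exactly.

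### C. Random Errors

For uniformly Lipschitz maps, unbounded error also occurs under random perturbations.

**Proposition 1.** *Let $\Pi$ be orthogonal with $d>N$, and let every $\Phi_n$ be $\Lambda$-Lipschitz. If the $w_n$ are independent and uniform in $\mathbb B_\delta$, then for every fixed target trajectory, $\sup_n|\Pi z_n-x_n|=\infty$ almost surely.*

*Proof.* Fix $\varepsilon>0$ and an integer $n_0$ with $n_0\delta/2>\varepsilon+\delta$. From any state at any time, Theorem 3(i) provides an $n_0$-step trajectory $z^*$ with errors in $\mathbb B_{\delta/2}$ and final readout error above $\varepsilon+\delta$.

Put $\eta=\delta/(2\Lambda+2)$. If $|z_{n-1}-z^*_{n-1}|\le\eta$, then
$$|z_n^*-\Phi_n(z_{n-1})|\le\delta/2+\Lambda\eta=\delta-\eta.$$
The event $|z_n-z_n^*|\le\eta$ then has conditional probability $(\eta/\delta)^{2N}$.

Thus each block of $n_0$ steps ends with error above $\varepsilon$ with probability at least $(2\Lambda+2)^{-2Nn_0}$, conditionally on the past. Almost surely some block does. Apply this to every integer $\varepsilon$. ∎

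### D. The Role of Re-Embedding

A doubled lift can protect its readout, but it must store the errors elsewhere. This last bound needs only volume preservation.

**Proposition 2.** *Let $\Pi$ be orthogonal with $1\le d<2N$. Suppose that $\delta<\varepsilon$ and $\mathcal E_n\le\varepsilon$ for $1\le n\le T$. Then the projection of $R_T$ onto $\ker\Pi$ has diameter at least*
$$C\,(1-\delta/\varepsilon)^{-dT/(2N-d)},$$
*where $C>0$ depends only on $N,d,\delta,\varepsilon$.*

*Proof.* The set $\Phi_n(R_{n-1})$ lies in $\{|\Pi z-x_n|\le\varepsilon-\delta\}$. Let $S$ be one of its nonempty slices parallel to the row space of $\Pi$. The classical Brunn–Minkowski inequality in $\mathbb R^d$ gives
$$|S+\mathbb B^d_\delta|^{1/d}\ge|S|^{1/d}+|\mathbb B_\delta^d|^{1/d}\ge\frac{\varepsilon}{\varepsilon-\delta}\,|S|^{1/d}.$$
Integrating over slices yields $|R_n|\ge(1-\delta/\varepsilon)^{-d}|R_{n-1}|$. We have $|R_1|=|\mathbb B_\delta|$, and $\Pi R_T$ lies in a ball of radius $\varepsilon$. The claim follows. ∎

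For $N=d$, the map $(x,\zeta)\mapsto(\alpha x,\zeta/\alpha)$ with $\alpha=1-\delta/\varepsilon$ attains this exponential rate.

### E. Summary

Below the doubling threshold, no symplectic architecture can keep worst-case errors out of a well-conditioned readout. At the threshold, a cotangent lift can do so for contracting invertible dynamics, but its fibers grow exponentially.

These statements assume errors in every lifted coordinate and no hard resets. They do not bound the error of CaLiSym's own algorithm, which uses a commuting readout and resets at every step. They identify what those two choices accomplish.

## VI. Conclusion

We extended the symplectic Brunn–Minkowski inequality from convex bodies to arbitrary sets, using a capacity of Ekeland–Hofer type. The inequality gives a sharp law for error accumulation in symplectic rollouts and shows when a doubled lift is necessary.

We have not shown that $c$ equals the original Ekeland–Hofer capacity on nonconvex sets. The statements of Corollary 1 and Theorem 3 do not depend on that identification. The equality cases of (3) for nonconvex sets are also left open.

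## Appendix A. Convex Bodies and Cylinders

We prove Theorem 1(b).

**Upper bound.** Let $A$ be bounded and nonempty, let $0<\lambda<c(A)$, and let $w$ be a trigonometric polynomial with $a(w)>0$. For each $k$ and all large $m$, the set $\Omega_m(kd_A^2,\lambda)$ contains a loop $z$ with $\nu(z)=\nu(w)$. By Lemma 1 and Cauchy–Schwarz,
$$\begin{aligned}
2\sqrt{a(z)a(w)}&\le\int_0^1\langle z,-J\dot w\rangle\,dt\le\ell_A(w)+D_A(z)\|\dot w\|_2\\
&\le\sqrt{\lambda+kD_A(z)^2}\ \sqrt{\ell_A(w)^2/\lambda+\|\dot w\|_2^2/k}.
\end{aligned}$$
Since $\lambda+kD_A(z)^2<a(z)$, we obtain
$$4a(w)\le\ell_A(w)^2/\lambda+\|\dot w\|_2^2/k.$$
Letting $k\to\infty$ gives
$$c(A)\le\frac{\ell_A(w)^2}{4a(w)}.\tag{6}$$
Trigonometric polynomials are dense in $H^1$, so (1) gives $c\le c_{\rm EHZ}$ on convex bodies. Taking $w=e^{2\pi it}e_1$ in (6) gives $c(\mathcal C_r)\le\pi r^2$.

**Lower bound.** Let $K$ be a convex body. Fix $0<\lambda<c_{\rm EHZ}(K)$ and $k>0$, and take $m$ so large that
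$$\lambda<c_{\rm EHZ}(K)\Big(1-\frac{k}{\pi m}\Big).\tag{7}$$
The function $g=(\lambda+kD_K^2)^{1/2}$ is convex and $\sqrt k$-Lipschitz on $L^2$. By Lemma 1, $\sqrt a$ is concave on $\Gamma_u$. The loops of direction $u$ in $\Omega_m(kd_K^2,\lambda)$ therefore form the convex set
$$\{z\in\Gamma_u:\sqrt{a(z)}>g(z)\}.$$

Suppose that this set is empty. Separate the hypograph of $\sqrt a$ over $\Gamma_u$ from the open epigraph of $g$. The separating hyperplane is not vertical, because $g$ is finite everywhere. We obtain $v\in L^2$ and $b\in\mathbb R$ such that
$$\sqrt{a(z)}\le\langle z,v\rangle_{L^2}+b\quad\text{on }\Gamma_u,\qquad \langle z,v\rangle_{L^2}+b\le g(z)\quad\text{on }L^2.$$

Scaling $z$ in the first inequality shows that $b\ge0$ and that $\sqrt{a(z)}\le\langle z,v\rangle_{L^2}$ on $\Gamma_u$. Adding constant loops shows that $\int v=0$. Hence $v=-J\dot w$ for a loop $w\in H^1$, and
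$$\sqrt{a(z)}\le2a(z,w)\qquad(z\in\Gamma_u).\tag{8}$$
The second inequality gives $\|\dot w\|_2\le\sqrt k$. Taking its supremum over $K$-valued $z\in L^2$ gives $\ell_K(w)\le\sqrt\lambda$.

Put $\xi=\|P_mw^-\|$ and $\tau=\sqrt{\xi^2+1/4}$. Apply (8) to $z=\tau u+P_mw^-$ to get
$$\tfrac14\le\tau\|w^+\|-\xi^2.$$
Thus $\|w^+\|\ge\tau$. Moreover,
$$\|w^--P_mw^-\|^2\le\frac{\|\dot w\|_2^2}{4\pi m}\le\frac{k}{4\pi m}.$$
It follows that $4a(w)\ge1-k/(\pi m)$. Together with $0\le\ell_K(w)\le\sqrt\lambda$, this contradicts (1) and (7).

So, in the coordinates $\big(u,(\tau,z^0,z^-)\big)$, the open set $\Omega_m(kd_K^2,\lambda)$ has a nonempty convex slice over every $u\in S_m$. A partition of unity combines locally constant choices into a smooth section of $\nu$. The set is therefore essential, and $c(K)\ge c_{\rm EHZ}(K)$.

In particular,
$$\pi r^2=c(\mathbb B_r)\le c(\mathcal C_r)\le\pi r^2.\qquad∎$$

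## Appendix B. Invariance and Comparison

Call a smooth periodic Hamiltonian $H\ge0$ *tame* if it equals $\kappa|z|^2+b(t)$ for large $|z|$, where $\kappa>\pi$ and $\kappa\notin\pi\mathbb Z$. Let $\operatorname{Spec}H$ be the set of values of $\mathcal A_H$ on its 1-periodic orbits.

**Lemma 3.** *If $H$ is tame, then $\sigma(H)\in\{0\}\cup\operatorname{Spec}H$, and $\operatorname{Spec}H$ has measure zero.*

*Proof.* Write $H=\kappa|z|^2+F$, where $F$ and its first two spatial derivatives are bounded. An essential set contains a loop whose positive-frequency part is a multiple of $e^{2\pi it}e_1$. This loop satisfies $a(z)\le\pi\|z\|_2^2$, so $\sigma_m(H)\le\sup|F|$.

The $L^2$ gradient of $\mathcal A_H$ on $E_m$ is
$$\nabla\mathcal A_H(z)=-J\dot z-2\kappa z-P_m\nabla F(t,z).$$
It is globally Lipschitz on $E_m$. Its linear part multiplies the $j$-th Fourier coefficient by $2(\pi j-\kappa)\neq0$. Hence
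$$\|z\|_{H^1}\le C\big(1+\|\nabla\mathcal A_H(z)\|_2\big),\tag{9}$$
with $C$ independent of $m$.

Suppose that $s=\sigma_m(H)>0$ is not a critical value on $E_m$. By (9) and finite-dimensional compactness, the gradient is bounded away from zero on $\{|\mathcal A_H-s|\le\varepsilon\}$ for some $0<\varepsilon<s$. The upward gradient flow then carries $\Omega_m(H,s-\varepsilon)$ into $\Omega_m(H,s+\varepsilon)$ in finite time. Along the way $z^+\ne0$, so degrees are preserved. The second set is therefore essential, which is a contradiction.

If $\sigma(H)>0$, we thus have critical points $z_m\in E_m$ with $\mathcal A_H(z_m)\to\sigma(H)$ along a subsequence. By (9), a further subsequence converges weakly in $H^1$ and uniformly. Testing against trigonometric polynomials shows that the limit solves Hamilton's equation. The two modes of convergence also imply convergence of the action. Hence $\sigma(H)\in\operatorname{Spec}H$.

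Finally, let $\varphi^t$ be the flow of $H$, and define closed loops
$$z_p(t)=\varphi^t(p)+t\,(p-\varphi^1(p)).$$
The function $p\mapsto\mathcal A_H(z_p)$ is smooth on $\mathbb R^{2N}$. Every fixed point of $\varphi^1$ is a critical point of it, because periodic orbits are critical for $\mathcal A_H$. Sard's theorem completes the proof. ∎

Consequently, $\sigma$ is constant along any uniformly continuous path of tame Hamiltonians with a fixed spectrum.

For bounded nonempty $A$, we also have
$$c(A)=\inf\{\sigma(H):H\text{ is tame and vanishes near }\bar A\text{ for all }t\}.\tag{10}$$
Indeed, each such $H$ is at most $kd_A^2$ for some $k$, so $\sigma(H)\ge c(A)$. Conversely, given $k$ and $\varepsilon>0$, some such $H$ satisfies $H+\varepsilon\ge kd_A^2$. By (4), it has $\sigma(H)\le\sigma(kd_A^2)+\varepsilon$.

**Proof of Theorem 1(a).** By scaling and exhaustion, assume that $\Phi$ is symplectic and $A$ is bounded. The path
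$$z\mapsto s\Phi(0)+\frac{\Phi(sz)-\Phi(0)}{s}$$
joins $D\Phi(0)$ to $\Phi$, and the linear symplectic group is connected. So $\Phi$ is the endpoint of a Hamiltonian isotopy. Cut its Hamiltonian off outside a large ball. This gives a compactly supported isotopy $\psi_s$ with $\psi_1=\Phi$ near $\bar A$.

Let $H$ be tame and vanish near $\Phi(\bar A)$. The Hamiltonians $H(t,\psi_s(z))$ are tame and share one spectrum. The last one vanishes near $\bar A$. Lemma 3 and (10) give $c(A)\le c(\Phi(A))$. Apply the same argument to $\Phi^{-1}$. ∎

**Proof that $c\le e$.** Let $G$ displace the compact set $A$. It then displaces a bounded open neighborhood $U$ of $A$. Reparametrize time so that $G$ is supported in $t\in(1/2,1)$, which does not change its energy. Choose smooth functions as follows:

- $\beta(t)\ge0$ is supported in $(0,1/2)$ and has integral one.
- $\chi(z)\in[0,1]$ is supported in $U$ and equals one near $A$.
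- $b(t)$ is periodic, with $-\min G_t\le b(t)\le-\min G_t+\varepsilon$.
- $Q(z)$ is tame and vanishes on a ball whose interior contains $\bar U$ and the spatial support of $G$.

For $M>\sigma(Q)$ and $s\in[0,1]$, put
$$H_s=Q+M\beta(t)(1-s\chi)+G+b.$$
These Hamiltonians are tame. No 1-periodic orbit starts in $U$, since the first half of the flow preserves $U$ and the second half displaces it. An orbit starting outside $U$ has $\chi=0$ throughout the first half. Thus the periodic orbits and their actions do not depend on $s$.

Since $H_0\ge Q+M\beta$, equation (4) gives $\sigma(H_1)=\sigma(H_0)=0$. The tame Hamiltonian $F=Q+M\beta(1-\chi)$ vanishes near $A$, and $H_1\le F+\max G_t+b$. Therefore
$$c(A)\le\sigma(F)\le\int_0^1(\max G_t-\min G_t)\,dt+\varepsilon.\qquad∎$$

**Proof that $c\ge c_{\rm HZ}$.** We may assume that $U$ is bounded. Let $f$ be as in the definition of $c_{\rm HZ}(U)$, with maximum $M$. Let $H$ be tame and vanish near $\bar U$, and put $H_s=H+s(M-f)$ for $s\in[0,1]$.

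The function $H_1$ vanishes on a ball. By (10) and part (b), $\sigma(H_s)\ge\sigma(H_1)>0$. The 1-periodic orbits of $H_s$ in $U$ are constant and have nonpositive action. All its other 1-periodic orbits are orbits of $H$, with action lowered by $sM$.

The continuous function $\sigma(H_s)+sM$ therefore takes values in $\operatorname{Spec}H$, so it is constant. Hence $\sigma(H)=\sigma(H_1)+M>M$, and (10) gives $c(U)\ge M$. ∎

**Nonsmooth layers.** By (10), $c(A+\mathbb B_\eta)\to c(A)$ as $\eta\to0$ for bounded $A$. It follows that $c(\Phi(A))\ge c(A)$ whenever $\Phi$ is a locally uniform limit of symplectomorphisms. The symplectic case of Theorem 2, and Theorem 3(i) and (ii), therefore hold for such maps. They include the spline networks of [1], as one sees by mollifying each scalar potential.

## Appendix C. Nonlinear Readouts

**Lemma 4.** *There is $\theta=\theta(N)>0$ with the following property. Suppose that for every $z$ and every $\eta\in(0,1]$, the set $M\cap\mathbb B_3(z)$ is covered by at most $(15/\eta)^{N-1}$ balls of radius $\eta$. Then every compact subset of $M+\mathbb B_\theta$ has displacement energy at most one.*

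*Proof.* We may assume that $M$ is bounded. Cover it by finitely many balls $\mathbb B_{1/2}(z_i)$ with centers in a fixed lattice. Divide the centers into $n_0=n_0(N)$ classes, so that centers in the same class are more than $8$ apart.

For one class, choose vectors $v_i$ with $|v_i|\le s\le1$. For each $i$, take the affine Hamiltonian that vanishes at $z_i$ and generates translation by $v_i$. Multiply it by a fixed cutoff, translated to equal one on $\mathbb B_3(z_i)$ and to vanish outside $\mathbb B_4(z_i)$. Sum these Hamiltonians. For some $C=C(N)\ge1$, the sum has energy at most $Cs$, and its time-one map:

- translates each $\mathbb B_2(z_i)$ by $v_i$;
- moves every point by at most $Cs$;
- is $e^{Cs}$-Lipschitz.

Set $\eta_0=1$. Recursively put $s_j=\eta_{j-1}/(4C)$, and choose $\eta_j\in(0,s_j]$ so small that
$$(15/\eta_j)^{2N-2}(4\eta_j)^{2N}<s_j^{2N}.\tag{11}$$
These numbers depend only on $N$, and $\sum_{l>j}Cs_l\le\eta_j/3$.

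We treat the classes in order, using vectors of length at most $s_j$ for class $j$. Let $\Psi_j$ be the composition of the first $j$ maps. It moves points by at most $1/3$ and is 2-Lipschitz.

For a center $z_i$ in class $j$, put $M_i=M\cap\mathbb B_3(z_i)$. The set
$$M_i-\Psi_{j-1}(M_i)+\mathbb B_{\eta_j}$$
is covered by at most $(15/\eta_j)^{2N-2}$ balls of radius $4\eta_j$. By (11), we can choose $v_i\in\mathbb B_{s_j}$ outside it.

Let $p\in M\cap\mathbb B_{1/2}(z_i)$ and $q\in M$. If $|q-z_i|\le3/2$, then $\Psi_j(q)=\Psi_{j-1}(q)+v_i$, so $|\Psi_j(q)-p|>\eta_j$. Otherwise $|\Psi_j(q)-p|\ge2/3>\eta_j$. Later maps move points by at most $\eta_j/3$ in total. Hence
$$\operatorname{dist}\big(\Psi_{n_0}(M),M\big)\ge\tfrac23\eta_{n_0}.$$
With $\theta=\eta_{n_0}/6$, the 2-Lipschitz map $\Psi_{n_0}$ displaces $M+\mathbb B_\theta$. The total energy used is at most $1/3$. ∎

**Proof of Theorem 3(ii).** Put $M=\Pi^{-1}(x_T)$. Given a point $p$, solve
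$$\dot z=D\Pi(z)^\dagger\,\big(x_T-\Pi(p)\big),\qquad z(0)=p,$$
for unit time, where $\dagger$ denotes the pseudoinverse. Its norm is at most $L$, and the solution ends in $M$. Thus $R_T\subset M+\mathbb B_{L\varepsilon}$ for every $\varepsilon\ge\mathcal E_T$.

Let $R\le1/(2L^2)$ and $p,q\in M\cap\mathbb B_R(z)$. The bound on $D^2\Pi$ gives
$$|D\Pi(z)(p-q)|\le LR\,|p-q|.$$
Let $P$ be the orthogonal projection onto $\ker D\Pi(z)$. Then
$$|(I-P)(p-q)|\le L^2R\,|p-q|\le\tfrac12|p-q|,$$
so $|P(p-q)|\ge\frac12|p-q|$.

The kernel has dimension $2N-d\le N-1$. For $\eta\le R$, volume comparison in the kernel shows that an $\eta$-separated subset of $M\cap\mathbb B_R(z)$ has at most $(5R/\eta)^{N-1}$ points. A maximal such subset gives a cover by balls of radius $\eta$. Therefore $r^{-1}M$ satisfies the hypothesis of Lemma 4 whenever $0<r\le1/(6L^2)$.

If $\mathcal E_T\ge\theta/(6L^3)$, there is nothing to prove. Otherwise take $\mathcal E_T<\varepsilon\le\theta/(6L^3)$ and put $r=L\varepsilon/\theta$. The compact set $r^{-1}R_T$ lies in $r^{-1}M+\mathbb B_\theta$. Theorem 2, Theorem 1(c) and Lemma 4 give
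$$\pi\delta^2T^2\le c(R_T)=r^2c(r^{-1}R_T)\le r^2=\frac{L^2\varepsilon^2}{\theta^2}.$$
Letting $\varepsilon\downarrow\mathcal E_T$ yields $\mathcal E_T\ge\sqrt\pi\,\theta\,\delta T/L$, which implies the stated bound. ∎
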